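# An Uncertainty Principle for the Weak Control of Dynamic Hopf Bifurcations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delay in the slow passage through a Hopf bifurcation can be destroyed by noise, by resonant forcing or by a lack of analyticity. We show that no weak control which is analytic in the state destroys it robustly. We consider a nonlinear system in $\mathbb R^n$, analytic in the state and in two unknown parameters but only $C^1$ in the slow time $\tau=\varepsilon t$. A simple pair of eigenvalues crosses the imaginary axis at unit speed, and the critical eigenvalue is known only up to a small disc of radius $R\ge C\sqrt\varepsilon$. The control is measurable in time, holomorphic in the state on a fixed domain, and bounded by a small multiple of $\varepsilon^{3/4}$. For every such control, some system in the disc has a delay of at least $0.43R$. For controllable analytic systems whose frequency is much less well known than their bifurcation time, we determine the optimal worst-case delay asymptotically; it is attained by a single pulse. For a typical path of weak white noise, the parameters with a delay of order one are asymptotically dense. The obstruction is a winding number, governed by area in the time–frequency plane.

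*2020 Mathematics Subject Classification.* 34E15, 34E17, 34H20, 37G15, 93C70.

*Key words and phrases.* Hopf bifurcation, bifurcation delay, robust control, singular perturbations, winding number, subharmonic functions.

## 1. Introduction

Consider a device whose characteristics drift slowly because of wear. In the slow time $\tau=\varepsilon t$, its state obeys
$$
\varepsilon\frac{dx}{d\tau}=f(x,\tau),\qquad 0<\varepsilon\ll1. \tag{1.1}
$$
If the working point $x^\star(\tau)$ loses its stability in a Hopf bifurcation, one would like to be warned by small oscillations. In an analytic system this warning does not come. The state stays near the unstable equilibrium for a time of order one and then leaves it abruptly [Sh, N1]. The length of this *bifurcation delay* is governed by singularities in complex time [DD, HKSW, N2].

Berglund [Be] asked how the delay can be removed by control, and gave an answer for a device that is known exactly. Under controllability and nondegeneracy conditions, his feedback turns the Hopf bifurcation into one with a double zero eigenvalue. The state then moves to a new branch within a time of order $\varepsilon^{2/3}$. Three coefficients of the feedback have to be tuned, and he observed that an imperfect tuning may bring back the jump.

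An ageing device is not known exactly, so one needs a single control that works for all devices near a nominal one. The obvious idea is to exploit the fragility of the delay. Three mechanisms are known to shorten it:

1. *Lack of analyticity.* There are $C^\infty$ systems whose delay vanishes as $\varepsilon\to0$ [N1].
2. *Open loop forcing.* A weak periodic force cuts the delay when it resonates with the Hopf frequency [BER, Su].
3. *Noise.* White noise of intensity $\nu$ typically reduces the delay to order $\sqrt{\varepsilon|\ln\nu|}$ [Ku, BG].

These results concern one system at a time. They suggest that a sufficiently rich probing signal should remove the delay of all nearby systems at once. Our aim is to prove that **no such signal exists**, and to find how much of the delay must remain.

We call a control *weak* if it is bounded by a small multiple of $\varepsilon^{3/4}$. This is the size at which a resonant force starts to produce oscillations as large as the emerging limit cycle. The control may depend arbitrarily on time and on $\varepsilon$, and analytically on the state. It may be added to any fixed analytic feedback, provided the closed loop still has a simple Hopf bifurcation. We prove three results, all for small uncertainty sets.

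- If the critical eigenvalue is uncertain within a disc of radius $R\ge C\sqrt\varepsilon$, every weak control leaves a delay of at least $0.43R$ somewhere in the disc. A control that does better on average over the boundary circle must leave a delay of order one, independent of $R$, inside it (Theorem 2.3).
- Let the bifurcation time be known up to $\pm R$, with $R\gg\sqrt{\varepsilon|\ln\varepsilon|}$, and the frequency much less precisely. For controllable analytic systems, the best worst-case delay is then asymptotically $R$. One pulse in the middle of the time window achieves it (Theorem 2.5).
- For a typical path of weak white noise acting in a controllable direction, every parameter disc of radius $40\sqrt{\varepsilon|\ln\nu|}$ contains a system with a delay of order one (Theorem 2.6).

The lower bounds use neither analyticity in time nor a symmetry that fixes the equilibrium, which are the usual sources of delay. To our knowledge, their mechanism is new in this theory.

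We measure the delay by the splitting between the attracting and the repelling slow solutions, as in [DD, HKSW]. For a linear system this splitting is the Bargmann transform [Ba] of the signal, and the obstruction is Jensen's formula, much as in the integral constraints of linear control theory [FL]. Zeros of such transforms are familiar in quantum mechanics [LV] and signal analysis [BFC]. For a class of non-holomorphic Gaussian models, [HKR] shows that the expected signed number of zeros is proportional to area.

For a nonlinear system, the splitting is not holomorphic in the eigenvalue. It may also be exponentially small while the nonlinear terms are only polynomially small, so we cannot perturb from the linear case. Instead we construct solutions with a jump, in the spirit of Lin's method [Li], and show that moving the jump changes the splitting by a small *relative* amount. We then glue local subharmonicity inequalities on patches of size $\sqrt\varepsilon$, the scale used for approximately holomorphic sections in [Do].

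The results are stated in Section 2, and Section 3 explains the linear case. In Section 4 we construct the splitting. Section 5 contains the winding number inequality and the lower bounds. Pulses and noise are treated in Section 6, and Section 7 discusses the limits of the results.

## 2. The Problem and Main Results

We study the controlled system
$$
\varepsilon\dot x=F(x,\tau,p)+u(x,\tau,p),\qquad x\in\mathbb R^n,\quad p=p_1+ip_2\in\mathbb C\simeq\mathbb R^2, \tag{2.1}
$$
where the dot denotes $d/d\tau$. The field $F$ describes the device together with any $\varepsilon$-independent feedback. The parameter $p$ is unknown, and $u$ is the additional control.

**(H1) Smoothness.** There are a ball $\mathcal U\subset\mathbb C^{n+2}$ centred at $0$ and an open interval $I\ni0$ such that, for $(x,p_1,p_2)\in2\mathcal U$ and $\tau\in I$, the functions $F$ and $\partial_\tau F$ are bounded, continuous, and holomorphic in $(x,p_1,p_2)$. They are real for real arguments.

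**(H2) Hopf bifurcation.** $F(0,0,0)=0$. The matrix $A_0=\partial_xF(0,0,0)$ has simple eigenvalues $\pm i\omega_0$ with $\omega_0>0$, and its other eigenvalues have negative real part. Let $x^\star(\tau,p)$ be the equilibrium branch through the origin, and $\rho(\tau,p)$ the eigenvalue continuing $i\omega_0$. Then $\operatorname{Re}\partial_\tau\rho(0,0)>0$.

**(H3) Uncertainty.** The map $p\mapsto\rho(0,p)$ has an invertible differential at $0$.

By rescaling $\tau$ and $\varepsilon$ and changing the parameter analytically, we arrange that
$$
\operatorname{Re}\partial_\tau\rho(0,0)=1,\qquad \rho(0,p)=i\omega_0+p. \tag{2.2}
$$
The system with parameter $p$ bifurcates at a time $\tau_\star(p)=-p_1+o(|p|)$, with frequency $\omega_\star(p)=\operatorname{Im}\rho(\tau_\star(p),p)$.

Pulses and noise will act along a vector $b\in\mathbb R^n$. For those results we also need:

**(H4) Controllability.** The spectral projection of $b$ on the critical eigenspace of $A_0$ is not zero.

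**Definition 2.1.** A *control of size $\sigma$* is a function $u$ with $\|u\|\le\sigma$ that is measurable in $\tau\in I$, holomorphic in $(x,p_1,p_2)\in\mathcal U$, and real for real arguments.

We always assume
$$
\varepsilon\le\sigma\le\eta\,\varepsilon^{3/4}, \tag{2.3}
$$
where $\eta$ is a small constant. This forces $\varepsilon\le\eta^4$. The lower bound on $\sigma$ does not restrict $u$, since $\sigma$ is only an upper bound. Every real measurable signal $u(\tau)$ bounded by $\sigma$ is a control of size $\sigma$.

In Section 4 we fix constants $T,M>0$ and a neighbourhood $\mathcal N$ of $x^\star(-T,0)$, depending only on $F$. We put $\delta_0=T/10$.

**Definition 2.2.** The *delay* $D(p)$ is the largest $\delta\in[0,\delta_0]$ such that every solution of (2.1) with $x(-T)\in\mathcal N$ satisfies
$$
\|x(\tau)-x^\star(\tau,p)\|\le M\frac{\sigma}{\sqrt\varepsilon}\qquad\text{for }-T/2\le\tau\le\tau_\star(p)+\delta. \tag{2.4}
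$$
The delay is *full* if $D(p)=\delta_0$.

The level $\sigma/\sqrt\varepsilon\le\eta\varepsilon^{1/4}$ is the amplitude that a resonant force of size $\sigma$ produces at the bifurcation, without help from the instability. We will see that (2.4) always holds with $\delta=0$. By continuous dependence, $D$ is upper semicontinuous.

Our main result is the following.

**Theorem 2.3.** *Assume (H1)–(H3). There exist $\eta,r_0,C_0>0$ with the following property. Let $u$ be any control of size $\sigma$ satisfying (2.3). Let $\mathcal B=\{|p-p_0|\le R\}$, with $|p_0|\le r_0$ and $C_0\sqrt\varepsilon\le R\le r_0$. Then either some $p\in\mathcal B$ has full delay, or*
$$
\frac1{2\pi}\int_0^{2\pi}D(p_0+Re^{i\theta})^2\,d\theta\ \ge\ (0.43R)^2. \tag{2.5}
$$
*In both cases, $\sup_{\mathcal B}D\ge0.43R$.*

Hypothesis (H3) is met as soon as small errors in the linear part are allowed. Let $F_0(x,\tau)$ satisfy (H1) and (H2). Let $B_p$ be the real matrix which multiplies the eigenvectors of $A_0$ for $\pm i\omega_0$ by $p$ and $\bar p$, and vanishes on the stable subspace. For $F=F_0+B_px$ we have $\rho(0,p)=i\omega_0+p$, which gives:

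**Corollary 2.4.** *For this family, for each small $R>0$, and for any controls $u_\varepsilon$ of size $o(\varepsilon^{3/4})$,*
$$
\liminf_{\varepsilon\to0}\ \sup_{|p|\le R}D(p)\ \ge\ 0.43R .
$$

Thus weak controls cannot make the delay vanish robustly in any analytic feedback design that keeps a simple Hopf bifurcation. For elongated uncertainty sets we obtain the sharp constant.

**Theorem 2.5.** *Assume (H1)–(H3) and let $0<\alpha<1$. For every sufficiently large $\Lambda$ there exist $\eta,r_0,C_0>0$ such that the following holds under (2.3). Let $C_0\sqrt{\varepsilon|\ln\varepsilon|}\le R\le r_0$ and $\mathcal K=\{|p_1|\le R,\ |p_2|\le\Lambda R\}$.*

*(a) Every control of size $\sigma$ has $\sup_{\mathcal K}D\ge(1-\alpha)R$. The same holds for every rotation of $\mathcal K$ about $0$.*

*(b) If $F$ is jointly analytic in $(x,\tau,p_1,p_2)$ and (H4) holds, the pulse $u=\sigma\|b\|^{-1}b\,\mathbf 1_{[0,\varepsilon/\omega_0]}(\tau)$ has $\sup_{\mathcal K}D\le(1+\alpha)R$.*

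Finally, let all systems of the family be driven by the same scalar Brownian motion $W$:
$$
\varepsilon\,dx=F(x,\tau,p)\,d\tau+\nu\sqrt\varepsilon\,b\,dW_\tau. \tag{2.6}
$$

**Theorem 2.6.** *Assume (H1)–(H4). There is $r_0>0$ such that, for small $\varepsilon$ and $0<\nu\le\varepsilon^{4/5}$, the following holds with probability at least $1-\varepsilon$. Every disc of radius $40\sqrt{\varepsilon|\ln\nu|}$ contained in $\{|p|\le r_0\}$ contains a parameter $p$ for which all solutions of (2.6) with $x(-T)\in\mathcal N$ satisfy*
$$
\|x(\tau)-x^\star(\tau,p)\|\le\varepsilon^{1/4}\qquad\text{for }-T/2\le\tau\le\tau_\star(p)+\delta_0 .
$$

The lower bounds are proved in two steps. We first construct a continuous splitting function whose smallness implies a long delay. We then show that, along a loop on which the splitting is not too small, its winding number is close to the enclosed area divided by $2\pi\varepsilon$.

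## 3. The Linear Problem

This section only serves as a guide. Consider
$$
\varepsilon\dot z=(i\omega_0+p+\tau)z+u(\tau),\qquad z\in\mathbb C,\quad\tau\in\mathbb R,\quad|u|\le\sigma. \tag{3.1}
$$
One solution is bounded as $\tau\to-\infty$, and one is bounded as $\tau\to+\infty$. Their difference $S(p)$ at $\tau_\star=-p_1$ satisfies
$$
|S(p)|=e^{-p_1^2/2\varepsilon}|H(p)|,\qquad H(p)=\frac1\varepsilon\int_{\mathbb R}e^{-[\tau^2/2+(i\omega_0+p)\tau]/\varepsilon}u(\tau)\,d\tau .
$$
The function $H$ is entire, and $|S|\le\sigma\sqrt{2\pi/\varepsilon}$. At time $\tau_\star+\delta$ the difference has grown to $|S|e^{\delta^2/2\varepsilon}$. Let $\delta(p)\in[0,\infty]$ be the value of $\delta$ at which it reaches $\sigma\sqrt{2\pi/\varepsilon}$. If $H(0)\ne0$, Jensen's formula gives
$$
\frac1{2\pi}\int_0^{2\pi}\delta(Re^{i\theta})^2d\theta+2\varepsilon\!\!\sum_{H(p)=0,\ |p|<R}\!\!\ln\frac R{|p|}=\delta(0)^2+\frac{R^2}2 . \tag{3.2}
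$$
Short delays on the circle must therefore be paid for by zeros of $H$ inside it. At these zeros the delay is infinite.

**Example 3.1.** For small $\varepsilon$, a short pulse at $\tau=0$ gives $\delta\approx|p_1|$. The tone $u=\sigma e^{i\omega_0\tau/\varepsilon}$ gives $\delta=|p_2|$. So the delay can be removed if either the time or the frequency is known. The wave packet $u=\sigma e^{(i\omega_0\tau-\tau^2/2)/\varepsilon}$ gives $\delta^2=|p|^2/2+\varepsilon\ln2$. By (3.2), it is asymptotically optimal on discs.

## 4. Construction of the Splitting

We complexify $p_1$ and $p_2$ and write $P=(p,q)=(p_1+ip_2,\ p_1-ip_2)\in\mathbb C^2$. We call $P$ *real* if $q=\bar p$, and then identify it with $p$. Let $\rho_1(\tau,P)$ and $\rho_2(\tau,P)$ be the eigenvalues continuing $\pm i\omega_0$. They are holomorphic in $P$, and
$$
\rho_1(0,P)=i\omega_0+p,\qquad\rho_2(0,P)=-i\omega_0+q. \tag{4.1}
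$$
The index $j$ always takes the values $1,2$. Constants $C,c$ are independent of $\varepsilon$, $\sigma$, $u$ and $P$.

### 4.1 Normal Form

For $X=(z_1,z_2,y)\in\mathbb C\times\mathbb C\times\mathbb C^{n-2}$ we use the norm $|X|=\max(|z_1|,|z_2|,|y|)$, where $|y|$ is the Hermitian norm. On $\mathbb C^2$ we use the maximum norm.

**Lemma 4.1.** *For small $\tau$ and $P$ there are holomorphic coordinates $X$, centred at $x^\star(\tau,P)$ and defined on a fixed ball. They are holomorphic in $P$, $C^1$ in $\tau$, and independent of $\varepsilon$ and $u$. In these coordinates (2.1) becomes*
$$
\varepsilon\dot z_j=\rho_jz_j+G_j(X,\tau,P),\qquad\varepsilon\dot y=A(\tau,P)y+G_3(X,\tau,P). \tag{4.2}
$$
*Here $\operatorname{Re}\langle y,Ay\rangle\le-3k|y|^2$ for a constant $k>0$, and*
$$
\begin{aligned}
|G_j|&\le C(\sigma+|X|^3),&|\partial_XG_j|&\le C(\sigma+|X|^2),\\
|G_3|&\le C(\sigma+|X|^2),&|\partial_XG_3|&\le C(\sigma+|X|).
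\end{aligned} \tag{4.3}
$$
*For real $P$, the matrix $A$ is real, and real $x$ correspond to $z_2=\bar z_1$ and real $y$.*

*Proof.* Translate $x^\star$ to the origin and block-diagonalize the linear part with the spectral projections. The Lyapunov equation provides a real basis of the stable subspace of $A_0$ in which $A(0,0)$ is strictly dissipative. This property persists nearby.

Next we remove the quadratic terms of $F$ from the equation for $z_j$, by adding a quadratic form in $X$ to $z_j$. The homological operator has eigenvalues $\rho'+\rho''-\rho_j$, where $\rho',\rho''$ are eigenvalues of the linear part. Consider them at $\tau=0$, $P=0$. If $\rho'$ or $\rho''$ is a stable eigenvalue, the real part is negative. Otherwise we get an odd multiple of $i\omega_0$. Hence the operator is invertible nearby. By uniqueness, the two quadratic forms are complex conjugate on real states when $P$ is real.

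The control and the time dependence of the coordinates add holomorphic terms of order $\sigma$ and $\varepsilon\le\sigma$. Cauchy's estimates on a smaller ball give (4.3). ∎

We now fix $T$, and then $r$, so small that for $|\tau|\le T$ and $|P|<r$,
$$
0.99\le\operatorname{Re}\partial_\tau\rho_j\le1.01,\qquad|\operatorname{Re}\rho_j|\le k,
$$
and $\operatorname{Re}\rho_j(\cdot,P)$ vanishes at a point $\tau_j(P)\in[-T/4,T/4]$. The functions $\tau_j$ are $C^1$. Define
$$
\Psi_j(\tau,P)=\int_0^\tau\rho_j(s,P)\,ds,\qquad E_j(\tau,s)=e^{[\Psi_j(\tau)-\Psi_j(s)]/\varepsilon},\qquad\varphi_j(\tau)=\operatorname{Re}[\Psi_j(\tau)-\Psi_j(\tau_j)].
$$
The function $\varphi_j$ is convex, and
$$
0.495(\tau-\tau_j)^2\le\varphi_j(\tau)\le0.505(\tau-\tau_j)^2. \tag{4.4}
$$
For real $P$ we have $\tau_1=\tau_2=\tau_\star$, and we write $\varphi=\varphi_1=\varphi_2$.

Put $\beta=\sigma/\sqrt\varepsilon$. By (2.3), both $\sigma$ and $\beta^2$ are at most $\eta^2\sqrt\varepsilon$, and $\beta\le\eta^2$. Hence for each $K$, if $\eta$ is small enough, (4.3) gives
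$$
|G_j|\le C_1\sigma,\quad|\partial_XG_j|\le\eta\sqrt\varepsilon,\quad|G_3|\le\eta\beta,\quad|\partial_XG_3|\le\eta\qquad\text{for }|X|\le K\beta. \tag{4.5}
$$
The constant $C_1\ge1$ does not depend on $K$.

### 4.2 Broken Solutions

Fix $L\ge0$ and *cut times* $t=(t_1,t_2)$ with $|t_j-\tau_j(P)|\le L\sqrt\varepsilon$. We integrate $z_j$ forward up to $t_j$ and backward down to $t_j$, and we integrate $y$ forward. That is, we consider the map $\mathcal T^t$ on bounded measurable functions $X:[-T,T]\to\mathbb C^n$ given by
$$
(\mathcal T^tX)_j(\tau)=
\begin{cases}
\displaystyle\phantom{-}\frac1\varepsilon\int_{-T}^\tau E_j(\tau,s)\,G_j(X(s),s,P)\,ds,&\tau\le t_j,\\[2ex]
\displaystyle-\frac1\varepsilon\int_\tau^TE_j(\tau,s)\,G_j(X(s),s,P)\,ds,&\tau>t_j,
\end{cases}
$$
$$
(\mathcal T^tX)_3(\tau)=\frac1\varepsilon\int_{-T}^\tau E_3(\tau,s)\,G_3(X(s),s,P)\,ds .
$$
Here $E_3$ is the propagator of $\varepsilon\dot y=Ay$. Put $K_L=3C_1e^{L^2}$.

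**Lemma 4.2.** *If $\eta$ is small enough, depending on $L$, then $\mathcal T^t$ is a contraction of ratio at most $1/2$ on the ball $\|X\|_\infty\le K_L\beta$. Let $X^t$ be its fixed point, and define $S^t=(S_1^t,S_2^t)$ by*
$$
S_j^t(P)=\frac1\varepsilon\int_{-T}^TE_j(\tau_j,s)\,G_j(X^t(s),s,P)\,ds=e^{\Psi_j(\tau_j(P),P)/\varepsilon}H_j^t(P). \tag{4.6}
$$
*Then:*

1. *$|S^t|\le K_0\beta$.*
2. *For fixed $t$, the function $H_j^t$ is holomorphic on the open set $\{P:\max_j|t_j-\tau_j(P)|<L\sqrt\varepsilon\}$.*
3. *If $P$ is real and $t_1=t_2$, then $S_2^t=\overline{S_1^t}$.*

*Proof.* If $\tau$ lies between $s$ and $\tau_j$, uniform convexity of $\varphi_j$ gives $|E_j(\tau,s)|\le e^{-0.495(\tau-s)^2/\varepsilon}$. In the other cases occurring in $\mathcal T^t$, the time $\tau$ lies between $\tau_j$ and $t_j$, and $|E_j(\tau,s)|\le e^{L^2}e^{-\varphi_j(s)/\varepsilon}$.

The integral operators in the first two components therefore have norm at most $3e^{L^2}/\sqrt\varepsilon$. The third has norm at most $1/3k$. The functional in (4.6) has norm at most $3/\sqrt\varepsilon$. Together with (4.5), this proves the contraction property and (1).

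For fixed $t$, the iterates of $0$ are holomorphic in $P$ and converge uniformly. Since $H_j^t=\varepsilon^{-1}\int e^{-\Psi_j(s)/\varepsilon}G_j\,ds$, we obtain (2). Under the assumptions of (3), all iterates satisfy $z_2=\bar z_1$ with real $y$. ∎

We omit the superscript when $t=(\tau_1(P),\tau_2(P))$, and call $S(P)$ the *splitting*. The corresponding function $X$ satisfies $\|X\|_\infty\le K_0\beta$. It solves (4.2), except that $z_j$ jumps by $-S_j$ at $\tau_j$.

Since $\tau_j(P)$ is not holomorphic, Lemma 4.2(2) does not apply to $S$ itself. The next lemma repairs this. Its error is relative, so it remains useful however small $S$ is.

**Lemma 4.3.** *If $\eta$ is small enough, depending on $L$, then*
$$
|S^t(P)-S(P)|\le\tfrac12|S(P)|. \tag{4.7}
$$
*Moreover, $S$ is continuous.*

*Proof.* Let $J=\mathcal T^tX-X$. The forward and backward integrals differ by $E_j(\tau,\tau_j)S_j$. Hence $J_j(\tau)=\pm E_j(\tau,\tau_j)S_j$ between $\tau_j$ and $t_j$, while $J_j=0$ elsewhere and $J_3=0$. The contraction property gives
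$$
\|X^t-X\|_\infty\le2\|J\|_\infty\le2e^{L^2}|S| .
$$
By (4.5) and (4.6), $|S^t-S|\le6\eta e^{L^2}|S|$. This proves (4.7).

For continuity, fix $\varepsilon$ and take $L=1$. The kernels of $\mathcal T^t$ are bounded, so
$$
\|X^t-(X+J)\|_\infty\le2\|\mathcal T^t(X+J)-\mathcal T^tX\|_\infty\le C(\varepsilon)\|J\|_{L^1}.
$$
It follows that $|S^t(P)-S(P)|\le C(\varepsilon)\max_j|t_j-\tau_j(P)|$. Choose $t_j=\tau_j(P_0)$. As $P\to P_0$, we get $S(P)=S^t(P)+o(1)\to S(P_0)$. ∎

### 4.3 Splitting and Delay

For a real parameter, put
$$
\lambda(p)=\ln\frac{K_0\beta}{|S(p)|}\in[0,\infty].
$$

**Proposition 4.4.** *One can choose $\mathcal N$ and $M$, and decrease $r$, so that the following holds for small $\eta$ and $|p|<r$. The bound (2.4) is true for $\delta=0$. If $D(p)<\delta_0$, then*
$$
\varepsilon\lambda(p)\le\varphi(\tau_\star+D(p))+\sqrt\varepsilon\,D(p). \tag{4.8}
$$
*In particular, every real zero of $S$ has full delay.*

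*Proof.* Let $\tilde X$ be a solution of (4.2). At almost every time, the derivative of $|\tilde X|$ is that of a component attaining the maximum.

*Step 1: The transient.* On $[-T,-T/2]$ we have $-k\le\operatorname{Re}\rho\le-T/5$. By (4.3),
$$
\varepsilon\frac d{d\tau}|\tilde X|\le-\frac T{10}|\tilde X|+C\sigma
$$
as long as $|\tilde X|\le c$, for a suitable constant $c$. Choose $\mathcal N$ and $r$ so that $x(-T)\in\mathcal N$ implies $|\tilde X(-T)|<c$. For small $\eta$ we then have $|\tilde X(-T/2)|\le\beta$.

*Step 2: Comparison with the broken solution.* Let $Z=\tilde X-X$, and use (4.5) with $K=3K_0+2$. As long as $|\tilde X|\le K\beta$,
$$
\varepsilon\frac d{d\tau}|Z|\le(\operatorname{Re}\rho+\sqrt\varepsilon)|Z|, \tag{4.9}
$$
apart from a jump of size at most $|S|$ at $\tau_\star$. Therefore
$$
|Z(\tau)|\le(K_0+1)\beta\,e^{g(\tau)/\varepsilon}+\mathbf 1_{\tau>\tau_\star}\,|S|\,e^{[\varphi(\tau)+\sqrt\varepsilon(\tau-\tau_\star)]/\varepsilon},
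$$
where $g(\tau)=\varphi(\tau)-\varphi(-T/2)+\sqrt\varepsilon(\tau+T/2)$.

The function $g$ is convex and vanishes at $-T/2$. By (4.4), it is negative at $\tau_\star+\delta_0$ for small $\varepsilon$. So the first term is at most $(K_0+1)\beta$ up to that time. The second term is at most $K_0\beta$ up to $\tau_\star+\delta$, provided
$$
\varphi(\tau_\star+\delta)+\sqrt\varepsilon\,\delta\le\varepsilon\lambda. \tag{4.10}
$$
For every $\delta\le\delta_0$ satisfying (4.10), a continuity argument now gives $|\tilde X|\le(3K_0+1)\beta$ on $[-T/2,\tau_\star+\delta]$. We choose $M$ so that this implies (2.4). If $D(p)<\delta_0$, then (4.10) fails for all $\delta\in(D(p),\delta_0]$, which gives (4.8). ∎

## 5. Uncertain Parameter

### 5.1 The Winding Number Inequality

Let $\gamma$ be a complex trigonometric polynomial, extended to complex arguments $s=\theta+iv$. For $Y>0$ define
$$
\mathcal A=\oint\operatorname{Re}\gamma\ d\operatorname{Im}\gamma,\qquad
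\kappa(s)=\max\{|\gamma'(s)|^2,|\gamma'(\bar s)|^2\},
$$
$$
Q=\int_0^Y\!\!\int_0^{2\pi}(Y-v)\,\kappa(\theta+iv)\,d\theta\,dv .
$$
Thus $\mathcal A$ is the signed area enclosed by $\gamma$. The following inequality replaces Jensen's formula.

**Proposition 5.1.** *Given $\gamma$, $Y$ and $\alpha>0$, there exist $\eta,r_0,C_0>0$ with the following property. Let $|p_0|\le r_0$ and $C_0\sqrt\varepsilon\le R\le r_0$. Suppose that $S$ does not vanish on the loop $p(\theta)=p_0+R\gamma(\theta)$, and let $N$ be the winding number of $S_1$ along it. Then*
$$
Y\,\bigl|2\pi\varepsilon N-R^2\mathcal A\bigr|\le\varepsilon\int_0^{2\pi}\lambda(p(\theta))\,d\theta+R^2(Q+\alpha). \tag{5.1}
$$

*Proof.* We use a small constant $\alpha'$ and a large constant $L$, chosen at the end. The constants $\eta,r_0,C_0$ depend on them, but those in $O(\cdot)$ do not.

Continue the loop holomorphically to the cylinder $\theta\in\mathbb R/2\pi\mathbb Z$, $|v|<Y+1$, by
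$$
P(s)=\bigl(p_0+R\gamma(s),\ \bar p_0+R\,\overline{\gamma(\bar s)}\bigr).
$$
For small $r_0$ we have $|P(s)|<r$. Put $V(s)=\ln|S(P(s))|$, so that $V\le\ln(K_0\beta)$.

*Step 1: Patches.* Let $h=L\sqrt\varepsilon/R$, which is at most $1/10$ if $C_0\ge10L$. Cover $\{|v|\le Y\}$ by $O(h^{-2})$ discs $U_l$ of radius $h$, centred in this set and with bounded overlap. Choose smooth functions $\chi_l\ge0$ with compact support in $U_l$, such that $\sum\chi_l=1$ near $\{|v|\le Y\}$ and $|\nabla^m\chi_l|=O(h^{-m})$ for $m\le2$.

Pick $s_l\in U_l$, real if $U_l$ meets the real axis. Let $S^l(s)$ be the function (4.6) at $P(s)$, for the fixed cut times $t_j=\tau_j(P(s_l))$. On $U_l$ we have $|t_j-\tau_j(P(s))|=O(L\sqrt\varepsilon)$, so Lemmas 4.2 and 4.3 apply for small $\eta$. Define
$$
w_{l,j}=\ln|S_j^l|,\qquad V_l=\max(w_{l,1},w_{l,2}).
$$
By (4.7), $V_l$ and $V$ equal $-\infty$ at the same points of $U_l$, and elsewhere
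$$
|V_l-V|\le\ln2. \tag{5.2}
$$

No $V_l$ is identically $-\infty$. Otherwise, by (4.7) and the identity theorem, the same would hold on every overlapping patch, and hence on all patches. This contradicts $S\ne0$ on the loop.

*Step 2: Subharmonicity.* By (4.6), $w_{l,j}$ is the logarithm of the modulus of a holomorphic function, plus $\Phi_j/\varepsilon$, where
$$
\Phi_j(s)=\operatorname{Re}\Psi_j\bigl(\tau_j(P(s)),P(s)\bigr).
$$
Since $\operatorname{Re}\rho_j$ vanishes at $\tau_j$, the gradient of $\Phi_j$ is that of $\operatorname{Re}\Psi_j(\tau,P(s))$ with $\tau$ frozen at $\tau_j$. In particular, $\Phi_j$ is $C^2$. Differentiate again, and use $\nabla\tau_j=-\nabla\operatorname{Re}\rho_j/\operatorname{Re}\partial_\tau\rho_j$. We obtain
$$
\Delta\Phi_j=-\frac{|\partial_s\rho_j(\tau,P(s))|^2}{\operatorname{Re}\partial_\tau\rho_j}\bigg|_{\tau=\tau_j}\ \ge\ -R^2(\kappa+\alpha').
$$
The inequality follows from (2.2) and (4.1) when $r_0$ is small.

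After adding a common potential with Laplacian $R^2(\kappa+\alpha')/\varepsilon$, each $w_{l,j}$ is subharmonic or identically $-\infty$. Their maximum is then subharmonic. Consequently,
$$
\mu_l=\Delta V_l+\frac{R^2}\varepsilon(\kappa+\alpha') \tag{5.3}
$$
is a positive measure on $U_l$. Also, $V_l$ is locally integrable, both in the plane and on lines. By (5.2), so is $V$.

*Step 3: Mass on the real axis.* Suppose that $U_l$ meets the real axis. There $S_2^l=\overline{S_1^l}\ne0$, so $w_{l,1}$ and $w_{l,2}$ agree on the axis and are $C^2$ near it.

Apply the Cauchy–Riemann equations to the holomorphic factor in (4.6), and to $\Psi_j(\tau,P(s))$ at frozen $\tau$. At $v=0$ this gives
$$
\partial_vw_{l,j}=-\frac d{d\theta}\arg S_j^l+\frac1\varepsilon\operatorname{Im}\rho_j(\tau_\star)\,\frac{d\tau_\star}{d\theta}. \tag{5.4}
$$
The last term appears because the total derivative of $\arg S_j^l$ also contains the variation of $\tau_\star$.

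By (5.4), $\partial_vw_{l,2}=-\partial_vw_{l,1}$ on the axis. Where this derivative is nonzero, $V_l$ switches from one function to the other across the axis, and its normal derivative jumps by $2|\partial_vw_{l,1}|$. Since $\mu_l\ge0$, it follows that $\mu_l$ dominates the measure $2|\partial_vw_{l,1}|\,d\theta$ on the axis.

Let $\Theta(\theta)$ be a continuous argument of $S_1$. By (4.7), we can write $\arg S_1^l=\Theta+e_l$ with $e_l$ continuous and $|e_l|\le\pi/6$. The function $\sum\chi_l\arg S_1^l$ is $C^1$ and increases by $2\pi N$ over a period. Since $\sum\chi_l'=0$,
$$
\sum_l\int\chi_l\,\frac d{d\theta}\arg S_1^l\,d\theta=2\pi N-\sum_l\int\chi_l'e_l\,d\theta=2\pi N+O(h^{-1}).
$$
Now take the test function $\psi(s)=\max(Y-|v|,0)$. We have shown that
$$
\sum_l\int\chi_l\psi\,d\mu_l\ \ge\ 2Y\,\Bigl|2\pi N-\frac1\varepsilon\oint\omega_\star\,d\tau_\star\Bigr|-O(h^{-1}). \tag{5.5}
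$$

*Step 4: Gluing.* The distribution $\Delta(\chi_l\psi)$ is a measure of total variation $O(1)$. It consists of a bounded density in the plane and bounded densities on the lines $v=0,\pm Y$. Green's identity
$$
\int\chi_l\psi\,\Delta V_l=\int V_l\,\Delta(\chi_l\psi)
$$
follows by radial mollification of the subharmonic function of Step 2 and monotone convergence.

By (5.2), replacing $V_l$ by $V$ on the right costs $O(1)$ per patch. Since $\sum\chi_l\psi=\psi$ and $\kappa$ is even in $v$, (5.3) gives
$$
\sum_l\int\chi_l\psi\,d\mu_l=\int V\Delta\psi+\frac{R^2}\varepsilon\bigl(2Q+O(\alpha')\bigr)+O(h^{-2}). \tag{5.6}
$$
Because $V\le\ln(K_0\beta)$,
$$
\int V\Delta\psi=\int_0^{2\pi}\bigl[V(\theta+iY)+V(\theta-iY)-2V(\theta)\bigr]d\theta\le2\int_0^{2\pi}\lambda\,d\theta. \tag{5.7}
$$

*Step 5: Conclusion.* The map $p\mapsto(\tau_\star,\omega_\star)$ is $C^1$. At $p=0$ we have $d\tau_\star=-dp_1$ and $d\omega_\star=dp_2-\operatorname{Im}\partial_\tau\rho(0,0)\,dp_1$. Hence, for small $r_0$,
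$$
\Bigl|\oint\omega_\star\,d\tau_\star-R^2\mathcal A\Bigr|\le\alpha'R^2 .
$$
Combine (5.5)–(5.7), multiply by $\varepsilon/2$, and use $\varepsilon h^{-1}\le\varepsilon h^{-2}=R^2/L^2$. This gives (5.1) with $O(\alpha'+L^{-2})$ in place of $\alpha$. It remains to take $\alpha'$ small and $L$ large. ∎

### 5.2 Discs

*Proof of Theorem 2.3.* Suppose that no $p\in\mathcal B$ has full delay. By Proposition 4.4, $S$ has no zero in $\mathcal B$. Since $|S_1|=|S|$ for real parameters and $S_1$ is continuous, its winding number along $\partial\mathcal B$ is $N=0$.

Take $\gamma(s)=e^{is}$. Then $\mathcal A=\pi$, $\kappa=e^{2|v|}$ and $Q=\frac\pi2(e^{2Y}-1-2Y)$. For $Y=\frac12\ln2$,
$$
Y\mathcal A-Q=\pi\bigl(\ln2-\tfrac12\bigr)>0.1931\,\pi .
$$
Proposition 5.1, with a small $\alpha$, shows that the mean of $2\varepsilon\lambda$ over the circle is at least $0.193R^2$. On the other hand, (4.4) and (4.8) give
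$$
2\varepsilon\lambda\le1.01D^2+2\sqrt\varepsilon D\le1.02D^2+100\varepsilon. \tag{5.8}
$$
For large $C_0$, the mean of $D^2$ is thus at least $0.192R^2/1.02>(0.43R)^2$. The last assertion follows if we also take $r_0\le\delta_0$. ∎

When the delay on the circle is short, the inequality also counts the zeros of the splitting inside it.

**Corollary 5.2.** *Let $0<\alpha<1/3$. In the setting of Theorem 2.3, with constants depending on $\alpha$, suppose that $D\le\alpha R$ on $\partial\mathcal B$. Then the degree $N$ of $S_1$ on $\mathcal B$ satisfies*
$$
\Bigl|N-\frac{\operatorname{area}\mathcal B}{2\pi\varepsilon}\Bigr|\le2\alpha\frac{R^2}\varepsilon .
$$

*Proof.* Use Proposition 5.1 with $\gamma(s)=e^{is}$, $Y=\alpha$ and accuracy $\alpha^2$. Then $Q\le2\pi\alpha^2$. By (5.8), $\varepsilon\int\lambda\,d\theta\le4\alpha^2R^2$ for large $C_0$. Hence $|2\pi\varepsilon N-\pi R^2|\le12\alpha R^2$. ∎

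### 5.3 Long Rectangles

*Proof of Theorem 2.5(a).* Let $\alpha'>0$ be small. Let $f$ be a Fejér mean of $\operatorname{sign}(\sin\theta)$ with $\int_0^{2\pi}f^2\ge2\pi(1-\alpha')$. It has mean zero and satisfies $|f|\le1$. Hence $g(\theta)=\pi^{-1}\int_0^\theta f$ is a trigonometric polynomial with $|g|\le1$.

Take $\gamma=f+i\Lambda g$ and $Y=\pi/\Lambda$. The loop $R\gamma$ lies in $\mathcal K$, and as $\Lambda\to\infty$,
$$
Y\mathcal A=\int_0^{2\pi}f^2,\qquad Q=\frac{Y^2\Lambda^2}2\Bigl(\int_0^{2\pi}g'^2+o(1)\Bigr)=\frac12\int_0^{2\pi}f^2+o(1).
$$
So $Y\mathcal A-Q\ge\pi(1-2\alpha')$ for large $\Lambda$.

We may assume that $\sup_{\mathcal K}D\le R<\delta_0$. Then $S$ has no zero on the convex set $\mathcal K$, and $N=0$. By Proposition 5.1, some point of the loop satisfies $2\varepsilon\lambda\ge(1-3\alpha')R^2$. For small $r_0$, (2.2) and (4.8) give
$$
2\varepsilon\lambda\le(1+\alpha')D^2+2\sqrt\varepsilon R .
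$$
The claim follows for small $\alpha'$ and large $C_0$. Rotating $\gamma$ changes neither $\mathcal A$ nor $\kappa$, so the proof also applies to rotated rectangles. ∎

## 6. Pulses and Noise

Both remaining statements follow from the growth of the perturbation created by a pulse.

**Lemma 6.1.** *Assume (H4), and let $\eta$, $|p|$ and $|\tau_0|$ be small. Put $\tau_0'=\tau_0+\varepsilon/\omega_0$. Let $x$ solve (2.1). Let $x'$ solve the same equation with the additional term $a\,b\,\mathbf 1_{[\tau_0,\tau_0']}$, where $a\in\mathbb R$, and let $x'(\tau_0)=x(\tau_0)$. If both stay within $2M\beta$ of $x^\star$ on $[\tau_0,\tau]$, where $\tau_0'\le\tau\le T$, then*
$$
|a|\le C\beta\exp\Bigl(-\frac{\varphi(\tau)-\varphi(\tau_0)}\varepsilon+\frac{\tau-\tau_0}{\sqrt\varepsilon}\Bigr). \tag{6.1}
$$

*Proof.* Assume $a\ne0$. During the pulse, $w=x'-x$ satisfies $\varepsilon\dot w=(A_0+o(1))w+ab$, where $o(1)\to0$ as $\eta,p,\tau_0\to0$. Hence
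$$
w(\tau_0')=a\Bigl(\int_0^{1/\omega_0}e^{A_0t}b\,dt+o(1)\Bigr).
$$
The critical coordinate of the integral equals that of $b$ multiplied by $(e^i-1)/i\omega_0$, so it is not zero.

Let $Z$ be the difference of the two solutions in the coordinates of Lemma 4.1. At $\tau_0'$ we have $|Z_1|=|Z_2|\ge c|a|$ and $|Z_3|\le C_2|Z_1|$, for a constant $C_2>1$. Afterwards both solutions obey (4.2). By (4.5), as long as $|Z_3|\le2C_2|Z_1|$,
$$
\varepsilon\frac d{d\tau}|Z_1|\ge(\operatorname{Re}\rho-\sqrt\varepsilon)|Z_1|. \tag{6.2}
$$
Whenever $|Z_3|\ge|Z_1|$, we also have $\varepsilon\frac d{d\tau}|Z_3|\le(-3k+\eta)|Z_3|$. So the ratio $|Z_3|/|Z_1|$ decreases whenever it lies in $[1,2C_2]$, and it never exceeds $C_2$.

Thus (6.2) holds up to $\tau$. Integrate it, and use $|Z_1(\tau)|\le C\beta$ and $\varphi(\tau_0')=\varphi(\tau_0)+O(\varepsilon)$. ∎

### 6.1 Optimality of a Single Pulse

*Proof of Theorem 2.5(b).*

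*Step 1: The uncontrolled system.* There is $\delta_1>0$ such that, for $u=0$ and small $p$ and $\eta$, all solutions from $\mathcal N$ stay within $M\beta$ of $x^\star$ on $[-T/2,\delta_1]$. This is Neishtadt's theorem [N1]. We recall the argument, since we need it uniformly in $p$.

Start from $x_0=x^\star$, and define $x_{m+1}$ by $F(x_{m+1},\tau,p)=\varepsilon\dot x_m$ on a complex neighbourhood of $[-T,T]$. Shrink this neighbourhood by $C\varepsilon$ at each step. By Cauchy's estimate, the difference between consecutive iterates is then halved at each step. After $c/\varepsilon$ steps we have a function $x^\star+O(\varepsilon)$ that solves the equation up to $O(e^{-c'/\varepsilon})$, uniformly in $p$.

Compare it with the true solution as in Proposition 4.4, adding this residual to (4.9). The residual contributes an exponentially small amount as long as $\tau\le\tau_\star$ or $\varphi(\tau)\le c'/2$. This proves the claim.

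*Step 2: The pulse.* Let $p\in\mathcal K$, so that $|\tau_\star|\le R+o(R)$ as $R\to0$. Suppose that some pulsed solution from $\mathcal N$ satisfies (2.4) with $\delta=(1+\alpha)R$. Put $\tau=\tau_\star+\delta$. For small $r_0$,
$$
\tfrac12\alpha R\le\tau\le4R\le\delta_1,\qquad\varphi(\tau)-\varphi(0)=\tfrac12(\delta^2-\tau_\star^2)+o(R^2)\ge\tfrac12\alpha R^2 .
$$
Apply Lemma 6.1 with $u=0$, $\tau_0=0$ and $a=\sigma/\|b\|$. It gives
$$
\sqrt\varepsilon\le C\exp\Bigl(-\frac{\alpha R^2}{2\varepsilon}+\frac{4R}{\sqrt\varepsilon}\Bigr).
$$
This is false for $R\ge C_0\sqrt{\varepsilon|\ln\varepsilon|}$ with $C_0$ large. Hence every solution from $\mathcal N$ has violated the bound in (2.4) by the time $\tau_\star+(1+\alpha)R$. ∎

### 6.2 White Noise

*Proof of Theorem 2.6.*

*Step 1: Noise as a control.* Let $\xi$ solve $\varepsilon\,d\xi=-\xi\,d\tau+\nu\sqrt\varepsilon\,b\,dW$ with $\xi(-T)=0$. Let $\Omega_0$ be the event $\sup_{[-T,T]}\|\xi\|\le\nu|\ln\varepsilon|$. The Gaussian tail bound on $O(1/\varepsilon)$ intervals of length $\varepsilon$ gives $\mathbb P(\Omega_0)\ge1-\varepsilon^2$ for small $\varepsilon$.

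The function $x-\xi$ solves (2.1) with the control
$$
u(x,\tau,p)=F(x+\xi(\tau),\tau,p)-F(x,\tau,p)+\xi(\tau).
$$
Fix a small $\eta\le1/2M$ and put $\sigma=\eta\varepsilon^{3/4}$. On $\Omega_0$, and for small $\varepsilon$, this control has size $\sigma$. Let $D(p)$ be its delay. It suffices to find a point with full delay in each disc, because $M\beta+\nu|\ln\varepsilon|\le\varepsilon^{1/4}$.

*Step 2: One parameter value.* Fix $p$ and take $\tau_0=\tau_\star(p)$. The variable $\zeta=\sqrt{\omega_0/\varepsilon}\,(W_{\tau_0'}-W_{\tau_0})$ is standard normal. It is independent of the process
$$
W^\circ_\tau=W_\tau-\zeta\sqrt{\omega_0/\varepsilon}\int_{-T}^\tau\mathbf 1_{[\tau_0,\tau_0']} .
$$
Condition on $W^\circ$. Suppose that two values $\zeta,\zeta'$ both lead to $\Omega_0$ and to $D(p)\ge\delta$, where $\delta\ge\varepsilon/\omega_0$. Let $x,x'$ be the corresponding solutions of (2.6) from the same point of $\mathcal N$. Subtract from both the process $\xi$ that belongs to $\zeta$.

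The resulting functions satisfy the assumptions of Lemma 6.1 with $a=\nu\sqrt{\omega_0}(\zeta'-\zeta)$, since $M\beta+2\nu|\ln\varepsilon|\le2M\beta$. By (4.4) and (6.1), $|\zeta'-\zeta|\le C\nu^{-1}e^{-\delta^2/4\varepsilon}$. As $\zeta$ has a bounded density,
$$
\mathbb P\bigl(\Omega_0,\ D(p)\ge\delta\bigr)\le C\nu^{-1}e^{-\delta^2/4\varepsilon}. \tag{6.3}
$$
This bound is trivial for $\delta<\varepsilon/\omega_0$. Integrating it gives $\mathbb E[\mathbf 1_{\Omega_0}e^{D(p)^2/8\varepsilon}]\le C/\nu$.

*Step 3: All discs.* Put $R=20\sqrt{\varepsilon|\ln\nu|}$. We may assume $2R\le r_0$, and $R\ge C_0\sqrt\varepsilon$ holds for small $\varepsilon$. For a fixed circle of radius $R$, let $\langle D^2\rangle$ be the mean of $D^2$ over it. Convexity of the exponential and Fubini's theorem give $\mathbb E[\mathbf 1_{\Omega_0}e^{\langle D^2\rangle/8\varepsilon}]\le C/\nu$. By Markov's inequality,
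$$
\mathbb P\bigl(\Omega_0,\ \langle D^2\rangle\ge(0.43R)^2\bigr)\le C\nu^8 .
$$
Apply this to the $O(1/\varepsilon)$ circles centred at the points of $R\mathbb Z^2$ in $\{|p|\le r_0\}$. Outside an event of probability at most $\varepsilon^2+C\nu^8/\varepsilon\le\varepsilon$, the event $\Omega_0$ occurs and (2.5) fails for all these circles. By Theorem 2.3, each of the corresponding closed discs then contains a point with full delay. Every disc of radius $2R$ in $\{|p|\le r_0\}$ contains one of them. ∎

## 7. Qualitative Properties and Limitations

We end with some remarks on the scope of the results.

- *Imperfect tuning.* The exactly tuned feedback of [Be] violates (H2), and so escapes our theorems. Suppose instead that its eigenvalue shift falls slightly short, leaving a small nonzero imaginary pair. Then Corollary 2.4 applies to the closed loop, with constants depending on the mistuning. No added weak control removes the delay of all nearby systems.

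- *Typical and worst cases.* By (6.3), noise reduces the delay of each given system to $O(\sqrt{\varepsilon|\ln\nu|})$ with high probability, in agreement with [BG]. If $\nu$ is a power of $\varepsilon$, the parameters with full delay typically form a set of exponentially small area. Theorem 2.6 shows that this set is nevertheless asymptotically dense.

- *Other controls.* Some restriction on the feedback is necessary. In (3.1), the discontinuous feedback $u=\sigma z/|z|$ gives $\varepsilon\frac d{d\tau}|z|=(\tau+p_1)|z|+\sigma$. Every nonzero solution then has a delay $O(\sqrt\varepsilon)$, for all small $p$. We make no claim about feedbacks that are not analytic in the state, or about controls larger than $\eta\varepsilon^{3/4}$. Our results also concern only the onset of oscillations. They do not exclude estimating $p$ from precise measurements of the forced response.

- *The best constant for discs.* For controllable analytic systems and small $R\gg\sqrt{\varepsilon|\ln\varepsilon|}$, Theorems 2.3 and 2.5(b) place the optimal worst-case delay on the disc $|p|\le R$ between $0.43R$ and $(1+o(1))R$. In the linear model of Section 3 it is asymptotically $R/\sqrt2$. We do not know whether this value persists for nonlinear systems.
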